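# On the Number of Sequential Steps in Large-Batch Quasar-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a large batch can reduce the number of sequential steps when the objective is not convex. Existing analyses of stochastic conditional gradient methods contain an error term of order $1/K$ after $K$ steps, which no batch size removes. We determine when this term is unavoidable for star-convex objectives in $d$ variables. For every $\gamma>0$, a randomized method minimizes any $\zeta$-quasar-convex function to accuracy $\varepsilon$ in $\zeta^{-1}d^{1/2+\gamma}\,\mathrm{polylog}(d/\zeta\varepsilon)$ steps, with polynomially many stochastic gradients per step. A quasi-polynomial batch lowers the exponent to $1/2$. Neither convexity nor smoothness is required. Conversely, in the sign and spectral norms used by Scion, no method with such a batch improves on the rate $1/K$, beyond logarithms, during the first $\tilde\Omega(\sqrt d)$ steps. In these norms, smooth star-convex minimization therefore takes $\tilde\Theta(\min\{LR^2/\varepsilon,\sqrt d\})$ steps. The bounds concern oracle access, and computation between steps is unrestricted.

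## 1 Introduction

A run that processes $T$ samples in batches of size $B$ takes $K=T/B$ sequential steps. More hardware can absorb a larger $B$, but the $K$ steps must still be taken one after another. The purpose of a large batch is to make $K$ small.

Islamov et al. (2026) analyze this tradeoff for stochastic conditional gradient (SCG) methods. Their bound assumes a $\mu$-Kurdyka–Łojasiewicz ($\mu$-KL) condition, which quasar-convexity implies on bounded domains. Kovalev (2025) obtains similar guarantees under star-convexity. For large batches, the bound is dominated by a term proportional to $B/T=1/K$, and this term leads to the rule $B\asymp T^{2/3}$. It is an upper bound for one method, which spends each batch at a single point. The underlying question remains: *how many sequential steps are necessary when the batch is large and may be used in any way?*

We answer this question for star-convex objectives, and for quasar-convex objectives with a constant parameter. Our contributions are the following.

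- **About $\sqrt d$ steps suffice without convexity.** Theorem 4.1 gives a method whose step count is $d^{1/2+\gamma}$ times a polylogarithm of the accuracy. To our knowledge, the best previous bound of this kind for quasar-convex functions was the $\tilde O(d)$ of cutting-plane methods.
- **Until then, conditional gradient steps are optimal.** Theorem 4.2 proves that the $1/K$ term is necessary for $K\le\sqrt d/\mathrm{polylog}(d)$ in the sign and spectral norms. It holds even for convex objectives with exact gradients.
- **A way to use more cuts than can be queried.** We store a continuous family of cutting planes as a measure, check it statistically, and track the Gaussian width of the region it leaves.

## 2 Related Works

**Batch size and structured nonconvexity.** McCandlish et al. (2018) describe the tradeoff between steps and samples empirically. SCG methods for neural networks were developed by Pethick et al. (2025). Quasar-convexity appears in Hardt et al. (2018), and Hinder et al. (2020) give near-optimal dimension-free rates for it in the smooth Euclidean case. Lee and Valiant (2016) minimize star-convex functions by combining the ellipsoid method with Gaussian averaging. Masiha et al. (2026) prove sequential lower bounds under gradient dominance.

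**Parallel convex optimization.** The model is due to Nemirovski (1994). For Lipschitz convex functions on the Euclidean ball, Duchi et al. (2012) achieve $d^{1/4}/\varepsilon$ steps. Bubeck et al. (2019) achieve $\tilde O(d^{1/3}\varepsilon^{-2/3})$ steps and prove a lower bound of $\tilde\Omega(\min\{\varepsilon^{-2},\sqrt d\})$. Carmon et al. (2023) reduce the number of samples. These methods assume convexity, and their bounds reach $d$ at $\varepsilon=1/d$. Diakonikolas and Guzmán (2019) give smooth non-Euclidean lower bounds when $d$ is a sufficiently large polynomial in $1/\varepsilon$.

**Ideas that we borrow.**

- Reweighting one batch of Gaussian samples to answer many nearby queries comes from Bubeck et al. (2019) and Carmon et al. (2023).
- Charging the motion of the Steiner point to lost mean width comes from Bubeck et al. (2020). Loginov et al. (2026) use Steiner points in cutting-plane methods.
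- Our potential is in the spirit of Karmarkar (1984).
- The audit in Lemma B.2 is the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018).
- Lemma B.4 uses low-degree learning (Linial et al., 1993).
- The lower bound combines the wall of Bubeck et al. (2019) with local smoothing (Guzmán and Nemirovski, 2015).

The one deep result that we cite is Fact A.1, due to Milman (2015) and Bizeul and Klartag (2025).

## 3 Problem Formulation and Assumptions

We minimize a locally Lipschitz function $f:\mathbb R^d\to\mathbb R$, with $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Conditions on $\nabla f$ are required almost everywhere.

**Assumption 3.1.** There are a minimizer $x^\star$ with $|x^\star|\le R$ and a constant $\zeta\in(0,1]$ such that
$$\langle\nabla f(x),x-x^\star\rangle\ge\zeta\,(f(x)-f^\star).\tag{A1}$$

This is $\zeta$-quasar-convexity. The case $\zeta=1$ is star-convexity. It constrains $f$ only along rays from the unknown point $x^\star$.

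**Assumption 3.2.** A query at $x$ returns $g(x;\xi)$ for a fresh sample $\xi$, where
$$\mathbb E\,g(x;\xi)=\nabla f(x),\qquad \mathbb E|g(x;\xi)|^2\le G^2(1+|x|/R)^2.\tag{A2}$$

Bounded variance, together with Lipschitz continuity or smoothness in any norm, implies (A2) for a suitable $G$.

**Algorithms.** An algorithm with $K$ steps and batch size $B$ submits at most $B$ query points in each step. It sees the answers only after the step ends. The points may be distinct and may lie anywhere. The algorithm may be randomized, knows the problem constants, and has unlimited computation. Our $B$ corresponds to the product $BS$ of Islamov et al. (2026).

Throughout, $c$ and $C$ denote positive universal constants whose values may change. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

## 4 Theoretical Analysis

The method behind the first theorem is described in Section 5 and analyzed in Appendices A and B. The other two statements are proved in Appendix C.

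**Theorem 4.1.** *Let (A1) and (A2) hold, and let $0<\varepsilon\le GR$ and $0<\gamma\le1/2$. Put $M=\max\{M_0,\ dGR/(\zeta\varepsilon)\}$, where $M_0$ is a universal constant. There is an algorithm with*
$$K\le\frac{d^{1/2+\gamma}}{\zeta}\log^CM,\qquad B\le M^{C/\gamma},$$
*whose output satisfies $f(\hat x)-f^\star\le\varepsilon$ with probability at least $1-1/M$.*

Taking $\gamma$ of order $1/\log d$ gives $K=\tilde O(\sqrt d/\zeta)$ with $B=M^{O(\log d)}$.

For the converse, let $d=n^2$. Equip $\mathbb R^{n\times n}$ with either the spectral norm or the sign norm $\sqrt n\max_{ij}|X_{ij}|$, and denote the chosen norm by $\|\cdot\|$. A function is $L$-smooth if $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$.

**Theorem 4.2.** *Let $3\le K\le c\sqrt d/\log(dB)$. Consider any algorithm with $K$ steps and batch size $B$ that receives exact values and gradients. There is a convex $L$-smooth function, with a minimizer satisfying $\|X^\star\|\le R$, on which*
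$$f(\hat X)-f^\star\ge\frac{c\,LR^2}{K\log K}$$
*with probability at least $3/4$.*

**Corollary 4.3 (Step law).** *Fix $a\ge1$. In either norm, consider $L$-smooth star-convex functions with $\|X^\star\|\le R$ and gradient variance at most $d^aL^2R^2$. Let $d^{-a}\le\varepsilon/(LR^2)\le c$. Let $K^\star(B)$ be the least number of steps that guarantees accuracy $\varepsilon$ with probability $2/3$. For every quasi-polynomial batch size $B\ge\exp(C_a\log^2d)$,*
$$K^\star(B)=\tilde\Theta\Big(\min\Big\{\frac{LR^2}{\varepsilon},\ \sqrt d\Big\}\Big).$$
*For the polynomial batch size $B=d^{C_a/\gamma}$, the same holds up to a factor $d^\gamma$.*

There are thus two regimes.

1. For $K$ below $\sqrt d$, a large batch can do little more than remove noise. Conditional gradient steps are then optimal up to logarithms.
2. For $K$ above $\sqrt d$, the $1/K$ term is no longer a barrier. Any inverse-polynomial accuracy costs only polylogarithmically more steps.

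For one square weight matrix, the threshold $\sqrt d$ is its width.

## 5 A Strategy for Spending a Large Batch

The method maintains a Gaussian search distribution and a certificate that confines $x^\star$. In each epoch, either the Gaussian makes progress, or the obstruction that it meets improves the certificate.

**Notation.** Let $z$ be a standard Gaussian vector. For a compact convex set $P$ with support function $h_P$, define
$$w(P)=\mathbb E\,h_P(z),\qquad m(P)=\mathbb E[z\,h_P(z)],\qquad V(P)=\mathbb E[(zz^\top-I)h_P(z)].$$
The first two are the Gaussian width and the Steiner point. With $u=\nabla h_P(z)\in P$, Gaussian integration by parts gives
$$m(P)=\mathbb Eu\in P,\qquad V(P)=\mathbb E[uz^\top],\qquad \operatorname{tr}V(P)=w(P).$$
For invertible $A$, write $w_A(P)=w(A^{-1}P)$.

Rescale so that $G=R=1$. With $\alpha$ from Fact A.1, set
$$\Lambda=\log M,\qquad\theta=\tfrac12d^{-2\gamma},\qquad\delta=\sqrt{\theta/d}\;\Lambda^{-2-\alpha},\qquad\kappa=M^{-3}.$$
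For large $M_0$ we have $M^{-2}\le\delta\le\Lambda^{-2}d^{-1/2}$.

### 5.1 Preprocessing

Let $\lambda=\zeta\varepsilon/5$ and $r=\lambda/\sqrt d$. Suppose for now that we know a number $\ell$ with $\ell+f(0)-f^\star\in[\varepsilon,2\varepsilon]$. Define
$$\varphi(y)=\mathbb Ef(y+rz)-f(0)-\ell+\lambda|y|^2,\qquad F(x,A)=\mathbb E\,\varphi(x+Az).$$
By (A1) and the bound $|\nabla f(y)|\le1+|y|$,
$$\langle\nabla\varphi(y),y-x^\star\rangle\ge\zeta\big(\mathbb Ef(y+rz)-f^\star\big)-\lambda(2+|y|)+2\lambda(|y|^2-|y|).$$
Since $|y|^2-3|y|-2\ge-5$, it follows that
$$\langle\nabla\varphi(y),y-x^\star\rangle\ge\zeta\varphi(y),\qquad\varphi(y)\ge\lambda|y|^2-2\varepsilon.\tag{1}$$
Also $|\nabla\varphi(y)|\le2(1+|y|)$ and $\|\nabla^2\varphi(y)\|_{\rm op}\le CM(1+|y|)$. Our goal is to find $(x,A)$ with $F(x,A)\le3\varepsilon$.

### 5.2 Cuts and Certificates

A *cut* is a pair $(\pi,a)$, where $\pi$ is a Gaussian distribution and $a$ is a guess for $g(\pi)=\mathbb E_\pi\nabla\varphi$. Its *price* is
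$$p(\pi,a)=\mathbb E_{y\sim\pi}\big[\langle\nabla\varphi(y),y\rangle-\zeta\varphi(y)\big]+|g(\pi)-a|+\kappa(1+|a|).$$
The price of a given cut can be estimated in one step. By (1) and $|x^\star|\le1$,
$$h_{x^\star+\kappa\mathbb B}(a)\le p(\pi,a)-\kappa.\tag{2}$$
This holds even when the guess $a$ is wrong.

Let $\mathcal C$ be the family of nonempty compact convex subsets of $2\mathbb B$. A *state* is a tuple $(x,A,\nu,\Psi)$, where $\nu$ is a finite measure on cuts and $\Psi$ is a number. The state is *valid* if
$$w_A(P)\le\Psi+\int\big(h_P(a)-p(\pi,a)\big)\,d\nu\qquad\text{for all }P\in\mathcal C.\tag{3}$$
So every body that obeys the cuts on average has width at most $\Psi$. The initial state $(0,I,0,w(2\mathbb B))$ is valid. We measure progress by
$$\Phi=\frac2\zeta\log F(x,A)+\log\Psi .$$

### 5.3 One Epoch

An epoch has four stages. Each of the first three uses one step.

**Stage 1: audit.** Sample cuts from $\nu$, estimate their prices, and fit a model $\hat p$ of the price function as in Lemma B.2. Put
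$$v(P)=\int(h_P(a)-\hat p)_+\,d\nu,\qquad U=\max_{P\in\mathcal C}\big\{w_A(P)-M^4v(P)\big\}.\tag{4}$$
Let $P$ be a maximizer, and let $o=A\,m(A^{-1}P)$. If $U\le\Psi/2$, call the epoch *short* and go to Stage 4.

**Stage 2: descend.** Starting at $(\bar x,\bar A)=(x,A)$, decrease
$$\Phi_P=\frac2\zeta\log F(\bar x,\bar A)+\log w_{\bar A}(P).$$
At the current iterate, define
$$\mathsf g=\frac{2}{\zeta F}\,\mathbb E\nabla\varphi(\bar x+\bar Az),\qquad \mathsf H=\frac{2}{\zeta F}\,\mathbb E[\bar A^\top\nabla\varphi(\bar x+\bar Az)z^\top],\qquad \mathsf V=\frac{V(\bar A^{-1}P)}{w_{\bar A}(P)}.$$
Let $\tau=\delta/J$, where $J=\lceil M^C\rceil$. Three moves are available.

| Move | Best rate of decrease of $\Phi_P$ |
|---|---|
| $\bar x\leftarrow(1-\tau)\bar x+\tau o$ | $\langle\mathsf g,\bar x-o\rangle$ |
| $\bar x\leftarrow\bar x-\tau\delta^{-1}\bar Ae$, with $\lvert e\rvert\le1$ | $\lvert\bar A^\top\mathsf g\rvert/\delta$ |
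| $\bar A\leftarrow\bar A(I-\tau S)$, with $\lVert S\rVert_{\rm op}\le1$ | $\lVert\mathsf H-\mathsf V\rVert_{\rm nuc}$ |

These are a conditional gradient step, a normalized gradient step, and a spectral step on the covariance factor.

Estimate $F$ at every iterate, including the first and the last. If the estimate is at most $2\varepsilon$, halt the whole run and return that Gaussian. Otherwise make a move whose estimated rate is at least $1/25$, up to $J$ moves in total. If no such move exists, call the epoch *blocked*. Let $(x',A')$ be the last iterate.

**Stage 3: learn.** If the epoch is blocked, put
$$\pi_z=\mathcal N\big(x'+\theta A'z,\ (1-\theta^2)A'A'^\top\big).$$
Learn an approximation $\hat a(z)$ of $g(\pi_z)$ as in Lemma B.4. Let $\omega$ be the law of the cut $(\pi_z,\hat a(z))$, and set
$$q(P')=\mathbb E\,h_{P'-o}(\hat a(z))+\kappa .$$
If the epoch is not blocked, set $\omega=0$ and $q=0$.

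**Stage 4: reweight.** Let
$$U'=\max_{P'\in\mathcal C}\big\{w_{A'}(P')-M^{20}v(P')-M^{20}\Psi\,q(P')_+\big\}.\tag{5}$$
There are a function $\phi$ with values in $[0,M^{20}]$ and a number $t\ge0$ such that
$$w_{A'}(P')\le U'+\int\phi\,(h_{P'}(a)-\hat p)\,d\nu+t\,q(P')\qquad\text{for all }P'\in\mathcal C.\tag{6}$$
To see this, write each positive part in (5) as a maximum over bounded multipliers and apply the minimax theorem. The support functions of members of $\mathcal C$ form a compact convex set, and the multipliers form a weak-* compact convex set. The objective is affine and continuous in each argument.

In a short epoch, use program (4) in place of (5), with $(x',A')=(x,A)$, $U'=U$ and $t=0$. In all cases the new state is
$$(x',\ A',\ \phi\nu+t\omega,\ U'+\kappa\Psi).$$

**Where $\sqrt d$ comes from.** One batch covers every covariance factor within relative spectral distance $d^{-1/2}$ of $A$, so Stage 2 needs only one step. If the descent is blocked, Lemma A.3 shows that the new cuts remove about a $\delta$ fraction of the width. Either way, $\Phi$ falls by order $\delta$.

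## 6 Conclusion

In the sign and spectral norms, the $1/K$ term in large-batch guarantees for star-convex objectives is necessary for about $\sqrt d$ steps and avoidable afterwards. The speedup beyond this threshold needs only that gradients correlate with the direction away from a minimizer, as in (A1).

## Limitations and Future Work

Theorem 4.1 bounds steps and queries. We give no efficient implementation of (4) and (5), and the number of samples is far from optimal, so the theorem is not a training recipe. With a polynomial batch, a factor $d^\gamma$ separates the two bounds. We do not know the optimal dependence on $\zeta$. The proof uses (A1) and does not cover objectives that satisfy only the $\mu$-KL condition.

## References

- Bizeul, Klartag (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511.
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. NeurIPS.
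- Bubeck, Klartag, Lee, Li, Sellke (2020). Chasing nested convex bodies nearly optimally. SODA.
- Carmon, Jambulapati, Jin, Lee, Liu, Sidford, Tian (2023). ReSQueing parallel and private stochastic convex optimization. FOCS.
- Diakonikolas, Guzmán (2019). Lower bounds for parallel and randomized convex optimization. COLT.
- Duchi, Bartlett, Wainwright (2012). Randomized smoothing for stochastic optimization. SIAM J. Optim.
- Guzmán, Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. J. Complexity.
- Hardt, Ma, Recht (2018). Gradient descent learns linear dynamical systems. JMLR.
- Hébert-Johnson, Kim, Reingold, Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. ICML.
- Hinder, Sidford, Sohoni (2020). Near-optimal methods for minimizing star-convex functions and beyond. COLT.
- Islamov, Machacek, Lucchi, Silveti-Falls, Gorbunov, Cevher (2026). On the role of batch size in stochastic conditional gradient methods. arXiv:2603.21191.
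- Juditsky, Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
- Karmarkar (1984). A new polynomial-time algorithm for linear programming. Combinatorica.
- Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Lee, Valiant (2016). Optimizing star-convex functions. FOCS.
- Linial, Mansour, Nisan (1993). Constant depth circuits, Fourier transform, and learnability. J. ACM.
- Loginov et al. (2026). The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- Masiha, Kiyavash, Thiran (2026). Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
- McCandlish, Kaplan, Amodei, et al. (2018). An empirical model of large-batch training. arXiv:1812.06162.
- Milman, E. (2015). On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. IMRN.
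- Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. J. Complexity.
- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. ICML.
- Trevisan, Tulsiani, Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC.

# Appendix

## A Gaussian Width Estimates

For a convex body $D$ with $0$ in its interior, let $\|\cdot\|_D$ be its gauge. This is the support function of the polar body.

**Fact A.1** (Milman, 2015; Bizeul and Klartag, 2025). *There is a universal $\alpha>0$ with the following property. For every convex body $D\subset\mathbb R^d$, not necessarily symmetric, there are an interior point $b$ and a positive definite matrix $W$ such that*
$$\mathbb E\|z\|_{W(D-b)}=1,\qquad w(WD)\le Cd\log^\alpha d .$$

This is the product of their $M^*$ and $M$ estimates in isotropic position, written with Gaussian averages and rescaled.

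**Lemma A.2.** *Let $D$ be compact and convex, and let $E$ be a $d\times d$ matrix.*

*(a) If $0\in D$, then $\max_{u\in D}|u|\le\sqrt{2\pi}\,w(D)$, and $\|h_D(z)\|_{L^k}\le C\sqrt k\,w(D)$ for $k\ge2$.*

*(b) $w(ED)\le\|E\|_{\rm op}\,w(D)$.*

*(c) Let $X,Y$ be random variables with $\mathbb E|X|\le s$, $\|X\|_{L^2}\le M^js$, and $\|Y\|_{L^k}\le ky$ for all $k\ge2$. Then $\mathbb E|XY|\le e^{2j}\Lambda sy$.*

*(d) If $\|E\|_{\rm op}\le1/2$, then $|(I+E)^{-1}m((I+E)D)-m(D)|\le C\|E\|_{\rm op}\,w(D)$.*

*Proof.* (a) We have $h_D(z)\ge\langle u,z\rangle_+$ for $u\in D$. Taking expectations bounds $|u|$, and hence the Lipschitz constant of $h_D$. Gaussian concentration gives the moments.

(b) By homogeneity assume $\|E\|_{\rm op}=1$. Adding an independent centered Gaussian to $E^\top z$ makes it standard. Apply Jensen's inequality.

(c) Hölder's inequality and interpolation give $\mathbb E|XY|\le\|X\|_{L^1}^{1-2/k}\|X\|_{L^2}^{2/k}\|Y\|_{L^k}$. Take $k=\Lambda$.

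(d) Translate so that $m(D)=0$. Then $0\in D$ and $|h_{(I+E)D}-h_D|\le h_{E(D-D)}$. Hence $|m((I+E)D)|\le\|h_{E(D-D)}(z)\|_{L^2}$. Apply (a) and (b). ∎

The next lemma is the geometric core of the proof. It says that a body obeying the cuts from a blocked epoch cannot be close to $P$.

**Lemma A.3.** *Fix a constant $C_1$, and let $M_0$ be large in terms of $C_1$. Let $P,P'$ be compact convex sets with $w=w(P)>0$. Let $o\in\mathbb R^d$, and let $a=a(z)$ be a bounded random vector with $H=\mathbb E[az^\top]$. Suppose that*

1. *$|o-m(P)|\le C_1\delta w$ and $|\mathbb Ea|\le\delta$;*
2. *$\|H/\theta-V(P)/w\|_{\rm nuc}\le1/8$;*
3. *$\mathbb E\,h_{P'-o}(a)\le0$, and $h_{P'-P'}(a)\le M^{C_1}w$ almost surely.*

*Then $\mathbb E|h_P(z)-h_{P'}(z)|>\delta w$.*

*Proof.* Suppose that $\Delta=h_P(z)-h_{P'}(z)$ has $\mathbb E|\Delta|\le\delta w$.

*The two bodies have similar moments.* The convex hull $Q$ of $P\cup P'$ has width at most $2w$, and $|\Delta|\le h_{Q-Q}(z)$. So $\|\Delta\|_{L^2}\le Cw$ by Lemma A.2(a). For $|e|=\|S\|_F=1$, the variables $\langle e,z\rangle$ and $z^\top Sz-\operatorname{tr}S$ have $L^k$ norm at most $Ck$. With $V'=V(P')$, Lemma A.2(c) gives
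$$|m(P')-m(P)|+\|V'-V(P)\|_F\le C\Lambda\delta w .$$
Since $\delta\sqrt d\le\Lambda^{-2}$, we obtain
$$\|V'-V(P)\|_{\rm nuc}\le w/8.\tag{7}$$
Translate so that $m(P')=0$. By hypotheses 1 and 3,
$$\mathbb E\,h_{P'}(a)\le\langle\mathbb Ea,o\rangle\le s,\qquad\text{where } s=C\Lambda\delta^2w .$$

*A truncated body.* Write $\bar a=\mathbb Ea$ and $u=\nabla h_{P'}(z)$. Every point of $P'$ has inner product at most $s$ with $\bar a$. Therefore $\rho=2-\langle\bar a,u\rangle/s$ satisfies $\rho\ge1$ and $\mathbb E\rho=2$. Also $\rho\le M^3$, because $|u|\le Cw$.

Choose $\eta>0$ with $\eta\,(\mathbb E|a|^2)^{1/2}\le s/2$, and define
$$D=\{y\in P':\langle\bar a,y\rangle\ge-s\}+\eta\mathbb B .$$
Since $0\in P'$, both $0$ and $u/\rho$ lie in $D$. Take $b$ and $W$ from Fact A.1. The variable $h_{D-b}(a)$ is nonnegative, and
$$\mathbb E\,h_{D-b}(a)=\mathbb E\,h_D(a)-\langle\bar a,b\rangle\le3s .$$
Its $L^2$ norm is at most $M^Cs$, by hypothesis 3.

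*Two upper bounds.* For a suitable orthogonal matrix $O$, parts (a) and (c) of Lemma A.2 give
$$\|WV'\|_{\rm nuc}=\mathbb E\langle Wu,Oz\rangle\le\mathbb E[\rho\,h_{WD}(Oz)]\le Cd\Lambda^{1+\alpha}.$$
In the same way, for a suitable orthogonal $O'$,
$$\|W^{-1}H\|_{\rm nuc}=\mathbb E\langle a,W^{-1}O'z\rangle\le\mathbb E\big[h_{D-b}(a)\,\|O'z\|_{W(D-b)}\big]\le C\Lambda s .$$
The product of these two norms is at most $Cd\Lambda^{3+\alpha}\delta^2w\le C\theta w/\Lambda$.

*A lower bound.* Work in an eigenbasis of $W$. The nuclear norm dominates the sum of the absolute diagonal entries. By the Cauchy–Schwarz inequality, the same product is at least
$$\Big(\sum_i\sqrt{|V'_{ii}|\,|H_{ii}|}\Big)^2\ge\theta w\Big(\sum_i\min\Big\{\frac{|V'_{ii}|}w,\frac{|H_{ii}|}\theta\Big\}\Big)^2\ge\frac9{16}\,\theta w .$$
The last inequality uses $\operatorname{tr}V(P)=w$, hypothesis 2 and (7). For large $M_0$ the two bounds contradict each other. ∎

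## B Convergence Proof

**Estimation.** For almost every $y$,
$$f(y)-f(0)=\int_0^1\langle\nabla f(sy),y\rangle\,ds .$$
Hence $\varphi(y)$ and $\nabla\varphi(y)$ have unbiased one-query estimators with second moments at most $C(1+|y|)^4$. We estimate expectations coordinatewise by the median of means.

The whole algorithm makes $M^{O(1/\gamma)}$ estimates. A union bound therefore lets us assume, with probability at least $1-1/(2M)$, that all of them have the accuracies requested below. Estimates are clipped and rounded to a sufficiently fine finite grid. Only finitely many states can then occur, so the choices of maximizers and multipliers raise no measurability issue.

Let $\Phi_0$ be the initial potential. Call a state *good* if it is valid, $F(x,A)\ge\varepsilon$, and $\Phi\le\Phi_0$. Lemmas B.2–B.5 concern an epoch that starts in a good state, in a run whose earlier states were also good.

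**Lemma B.1.** *Every valid state satisfies*
$$\Psi\ge\kappa\,\mathbb E|A^{-\top}z|+\kappa\,|\nu|,\tag{8}$$
*where $|\nu|$ is the total mass. In a good state, $X=(|x|^2+\|A\|_F^2)^{1/2}$ is at most $M^4$. Moreover, $\Psi\ge M^{-7}$ and $\Phi_0-\Phi\le C\Lambda/\zeta$.*

*Proof.* For (8), insert $P=x^\star+\kappa\mathbb B$ in (3) and use (2). In particular, $\Psi\ge\kappa/X$.

By (1) and $F\ge\varepsilon$, we have $F\ge\lambda X^2/3$. Initially $F\le M^2$ and $\Psi\le M$. So $\Phi\le\Phi_0$ implies
$$\lambda X^2/3\le F\le M^2\max\{1,M^4X\}^{1/2}.$$
Since $1/\lambda\le5M$, this gives $X\le M^4$. The other two claims follow. ∎

Every cut created in Lemma B.4 has $|a|+\mathbb E_\pi|y|^2\le M^C$, with $C$ independent of the epoch. Thus $|p|\le N_0=M^C$ almost everywhere with respect to $\nu$.

**Lemma B.2 (Audit).** *One step of $M^{O(1/\gamma)}$ queries produces a model $\hat p$ such that*
$$\Big|\int\chi\,(\hat p-p)\,d\nu\Big|\le\kappa\Psi\tag{9}$$
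*holds for $\chi=1$, and for every multiplier $\chi=\phi$ that Stage 4 can produce from this model.*

*Proof.* If $\nu=0$, take $\hat p=0$. Otherwise let $\bar\nu=\nu/|\nu|$.

Once a model $\hat p$ is fixed, $\phi$ is determined by the rounded estimates of Stages 2 and 3. By Lemmas B.3 and B.4, these take $M^{O(1/\gamma)}$ bits to record. Let $\mathcal T(\hat p)$ consist of the constant $1$ and the functions $\phi/M^{20}$, over all records for which the epoch is defined. This is a known family of at most $\exp(M^{O(1/\gamma)})$ functions with values in $[0,1]$.

Put $\eta=\kappa^2M^{-20}$. By (8), it suffices to achieve $|\int\chi(\hat p-p)\,d\bar\nu|\le\eta$ for all $\chi\in\mathcal T(\hat p)$.

Draw $\lceil4N_0^2/\eta^2\rceil+1$ independent blocks of $M^{O(1/\gamma)}$ cuts from $\bar\nu$. In one step, estimate all their prices to within $\eta/8$. Start with $\hat p=0$ and repeat the following.

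Use a fresh block to estimate the integrals for all $\chi\in\mathcal T(\hat p)$. By Hoeffding's inequality and a union bound, all these estimates have error at most $\eta/4$. If all are at most $3\eta/4$ in absolute value, return $\hat p$.

Otherwise we know a test $\chi$ and a sign $\sigma$ with $\sigma\int\chi(\hat p-p)\,d\bar\nu\ge\eta/2$. Replace $\hat p$ by $\hat p-\sigma\eta\chi/2$, clipped to $[-N_0,N_0]$. This lowers $\int(\hat p-p)^2d\bar\nu$ by at least $\eta^2/4$. The integral starts at most $N_0^2$, so the procedure returns before the blocks run out. ∎

**Lemma B.3 (Descent).** *Stage 2 needs one step of $M^C$ queries. If it halts, the returned Gaussian has $F\le3\varepsilon$. Otherwise $F(x',A')\ge\varepsilon$ and $A'=A(I+E)$ with $\|E\|_{\rm op}\le2\delta$, and one of the following holds.*

- *The epoch is not blocked, and $\Phi_P$ has decreased by at least $\delta/50$.*
- *The epoch is blocked, $\Phi_P$ has not increased, and at $(x',A')$*
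$$\langle\mathsf g,x'-o\rangle\le\tfrac1{20},\qquad|A'^\top\mathsf g|\le\tfrac\delta{20},\qquad\|\mathsf H-\mathsf V\|_{\rm nuc}\le\tfrac1{20}.\tag{10}$$

*Proof.* Since $J\tau=\delta$, every iterate has the form
$$\bar x=x_j+Ay,\qquad\bar A=A(I+E),\qquad x_j=o+(1-\tau)^j(x-o),$$
with $0\le j\le J$, $|y|\le2$ and $\|E\|_{\rm op}\le2\delta$. In particular $\|E\|_F\le2\Lambda^{-2}$. A Gaussian integral then shows that the density of $\mathcal N(y,(I+E)(I+E)^\top)$ relative to $\mathcal N(0,I)$ has $L^4$ norm at most $C$.

The points $x_j$ are known before the stage begins. For each $j$ and each move number, query an independent block of points drawn from $\mathcal N(x_j,AA^\top)$. By Lemma B.1, importance weighting estimates $F$ and its gradient at any iterate with variance at most $M^C$. The matrix $\mathsf V$ needs no queries. With $M^C$ samples per block, we obtain $F$ to within $\varepsilon/2$. If the run does not halt, we also obtain the rate of every move to within $1/100$.

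Along each move, the first two derivatives of $F$ with respect to the step length are at most $M^C$, by the bounds following (1). For large $J$, a move that starts with $F\ge3\varepsilon/2$ therefore keeps $F\ge\varepsilon$.

The first two derivatives of $\log w_{\bar A}(P)$ are also at most $M^C$. To see this, translate $P$ to contain $0$, differentiate the Gaussian density, and use the $L^2$ bound of Lemma A.2(a).

Each chosen move has true rate at least $3/100$. For large $J$, it thus lowers $\Phi_P$ by at least $\tau/50$. If no move is chosen, all three true rates are at most $1/20$. ∎

**Lemma B.4 (Learning).** *Fix a sufficiently large constant $C_2$. In a blocked epoch, one step of $M^{O(1/\gamma)}$ queries produces a map $\hat a$ with $|\hat a|\le M^C$ and*
$$\mathbb E|\hat a(z)-g(\pi_z)|^2\le M^{-C_2},\qquad\int p\,d\omega\le\langle\mathbb E\hat a,o\rangle-\kappa.\tag{11}$$
*In the definition of $\omega$, the cut is replaced by $(\mathcal N(0,I),0)$ when $|z|>M$.*

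*Proof.* Expand $\nabla\varphi(x'+A'z)=\sum_kc_k\mathrm{He}_k(z)$ in orthonormal Hermite polynomials, indexed by multi-indices $k$. Then $\sum_k|c_k|^2\le M^C$. Mehler's formula gives
$$g(\pi_z)=\sum_k\theta^{|k|}c_k\mathrm{He}_k(z).\tag{12}$$
Truncate at degree $D=\lceil C\Lambda/\log(1/\theta)\rceil$, where $C$ is large enough that the squared error is at most $M^{-C_2-1}$. At most $(d+1)^D=M^{O(1/\gamma)}$ coefficients remain.

Each coefficient has an unbiased estimator with variance at most $M^C$, because $\mathbb E[|z|^2\mathrm{He}_k(z)^2]=d+2|k|$. So $M^{O(1/\gamma)}$ queries estimate all of them with total squared error at most $M^{-C_2-1}$.

For $|z|\le M$, the vector $g(\pi_z)$ lies in a ball of radius $M^C$. Let $\hat a(z)$ be the projection of the estimated polynomial onto that ball, which cannot increase the error. For $|z|>M$, put $\hat a(z)=0$. This event has probability at most $e^{-M}$ and contributes negligibly. This proves the first bound.

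Averaging $\pi_z$ over $z$ gives $\mathcal N(x',A'A'^\top)$. By (10) and $\operatorname{tr}\mathsf V=1$, the first term of the price has average
$$\frac{\zeta F}2\big(\langle\mathsf g,x'\rangle+\operatorname{tr}\mathsf H-2\big)\le\langle\mathbb E\,g(\pi_z),o\rangle-0.45\,\zeta F .$$
Let $X$ be as in Lemma B.1, evaluated at $(x',A')$. We have $\mathbb E|g(\pi_z)|\le2(1+X)$ and $|o|\le2$. Including the approximation and truncation errors,
$$\int p\,d\omega\le\langle\mathbb E\hat a,o\rangle-0.45\,\zeta F+4\kappa(1+X).$$
Finally, $F\ge\max\{\varepsilon,\lambda X^2/3\}$ implies $\zeta F\ge(1+X)/(30M^2)$. Since $\kappa=M^{-3}$, the second bound follows. ∎

**Lemma B.5 (Progress).** *If the epoch does not halt, the new state is good, and $\Phi$ has decreased by at least $\delta/100$.*

*Proof.* **Validity.** By (11), $q(P')\le\int(h_{P'}(a)-p)\,d\omega$. Insert this and (9) into (6). The result is (3) for the new state. In particular, $\Psi'=U'+\kappa\Psi$ is positive, by (8).

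In a short epoch, $\Psi'\le(1/2+\kappa)\Psi$ and we are done. Assume from now on that $U>\Psi/2$.

**The width of $P$.** By (3) and (9), $w_A(P)\le(1+\kappa)\Psi+v(P)$. Also $w_A(P)-M^4v(P)>\Psi/2$. Together these give $v(P)\le\kappa\Psi$ and
$$\Psi/2\le w_A(P)\le(1+2\kappa)\Psi.\tag{13}$$
Write $w'=w_{A'}(P)$. Lemma A.2(b) gives $w'\ge\Psi/4$.

**The new body is almost contained in $P$.** We claim that
$$U'\le\begin{cases}w'+\kappa\Psi&\text{if the epoch is not blocked,}\\(1-\delta)w'+2\kappa\Psi&\text{if it is blocked.}\end{cases}\tag{14}$$
We may assume $U'\ge0$. Let $P'$ attain the maximum in (5), so that $U'\le w_{A'}(P')$. By (8) and Lemma A.2(b), $w_{A'}(P')\le4M^3\Psi$. Hence
$$v(P')\le4M^{-17}\Psi,\qquad q(P')\le4M^{-17}\le\kappa.\tag{15}$$
The hull $Q=\operatorname{conv}(P\cup P')$ has support function $\max\{h_P,h_{P'}\}$. Thus $v(Q)\le v(P)+v(P')$. Since $P$ is optimal in (4),
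$$\mathbb E\,(h_{P'}-h_P)_+(A^{-\top}z)=w_A(Q)-w_A(P)\le M^4v(P')\le4M^{-13}\Psi .$$
By (8) and Lemma A.2(a), the integrand has $L^2$ norm at most $CM^3\Psi$. By interpolation, its $L^{4/3}$ norm is at most $CM^{-5}\Psi$. As in Lemma B.3, the density of $A'^{-\top}z$ relative to $A^{-\top}z$ has $L^4$ norm at most $C$. Therefore
$$\mathbb E\,(h_{P'}-h_P)_+(A'^{-\top}z)\le\kappa\Psi.\tag{16}$$
This proves the first case of (14).

**A blocked epoch removes width.** Apply Lemma A.3 to the bodies $A'^{-1}P$ and $A'^{-1}P'$, the point $A'^{-1}o$, and the random vector
$$a=\frac2{\zeta F}A'^\top\hat a(z).$$
By (11) and (12), $\mathbb Ea=A'^\top\mathsf g$ and $\mathbb E[az^\top]=\theta\mathsf H$, up to errors that are negligible for large $C_2$. We check the three hypotheses.

1. The first follows from Lemma A.2(d) and (10).
2. The second follows from (10).
3. The inequality $q(P')\le\kappa$ in (15) says that $\mathbb E\,h_{P'-o}(\hat a)\le0$. The almost sure bound holds because $P'\subset2\mathbb B$, $|\hat a|\le M^C$, $F\ge\varepsilon$ and $w'\ge M^{-7}/4$.

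The lemma gives $\mathbb E|h_P-h_{P'}|(A'^{-\top}z)>\delta w'$. With (16), this yields $w'-w_{A'}(P')\ge\delta w'-2\kappa\Psi$, which completes (14).

**The potential.** By (14), $\Psi'/w'$ is at most $1+8\kappa$ in the first case and at most $1-\delta+12\kappa$ in the second. By (13), $\Phi_P\le\Phi+2\kappa$ at the start of Stage 2. Lemma B.3 now shows that $\Phi$ decreases by at least $\delta/50-14\kappa\ge\delta/100$. ∎

**Proof of Theorem 4.1.** If $F(0,I)<\varepsilon$, the run halts in its first epoch. Otherwise the initial state is good. By Lemmas B.1 and B.5, the run halts within $C\Lambda/(\zeta\delta)$ epochs. Each epoch uses at most three steps of $M^{O(1/\gamma)}$ queries.

The returned Gaussian has $F\le3\varepsilon$. Let $z'$ be an independent standard Gaussian, and put $y=x+Az+rz'$. Then $\mathbb Ef(y)-f^\star\le5\varepsilon$, so $f(y)-f^\star\le10\varepsilon$ with probability at least $1/2$.

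It remains to remove the knowledge of $\ell$. We have $f^\star-f(0)\in[-2,0]$, so some multiple of $\varepsilon$ in $[-2,2]$ is a correct value. Run one copy for each such multiple in parallel. Abandon any copy that exceeds the above budgets or reaches an undefined instruction.

Draw $C\Lambda$ points $y$ from each copy that halts, and discard those of norm above $M^C$. In one more step, estimate $f(y)-f(0)$ to within $\varepsilon$ at all remaining points, and output the best. With probability at least $1-1/M$, its error is at most $12\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/12$ and substituting the value of $\delta$ completes the proof. ∎

## C Lower Bound and Step Law

The notation in this appendix is independent of Section 5.

**Proof of Theorem 4.2.** Write $X_i$ for row $i$ of $X$. Both norms dominate $\max_i|X_i|$. Set
$$N=K+1,\qquad p=2+\log N,\qquad\Delta=\frac1{4N},\qquad h=\frac\Delta2,\qquad\tau=\frac1{400\sqrt N}.$$
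We use the fact that the squared $\ell_p$ and $\ell_p(\ell_2)$ norms are $Cp$-smooth with respect to those norms (Juditsky and Nemirovski, 2008). Squared distances to closed convex sets inherit this property. On at most $N+1$ coordinates, the $\ell_p$ and $\ell_\infty$ norms agree up to a factor $e$.

*A local smooth maximum.* For $y\in\mathbb R^{N+1}$, define
$$\operatorname{smax}(y)=\min_{t\in\mathbb R}\Big\{t+\frac1{2h}\|(y-t\mathbf 1)_+\|_p^2\Big\}.$$
This function is convex. In $\ell_\infty$ it is $1$-Lipschitz and $Cp/h$-smooth. The optimality condition for $t$ gives $\|(y-t\mathbf 1)_+\|_p\le h$. Hence
$$\max_iy_i-h\le\operatorname{smax}(y)\le\max_iy_i .$$
Moreover, coordinates that are at least $h$ below the maximum can be deleted without changing the value or the gradient.

*The instance.* Draw $s_1,\dots,s_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Let $D_i=\operatorname{conv}(\tau\mathbb B\cup\{s_i\})\subset\mathbb R^n$. Let $r(X)$ be the $\ell_p$ norm of the vector $(\operatorname{dist}(X_i,D_i))_{i\le N}$. Define
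$$u(X)=\operatorname{smax}\big(0,\ (1-\langle s_i,X_i\rangle-i\Delta)_{i\le N}\big),\qquad v(X)=\sqrt{1+Nr(X)^2}-2,$$
$$f=u+\psi(v-u).$$
Here $\psi(t)$ equals $0$ for $t\le0$, equals $t^2/2$ on $[0,1]$, and equals $t-1/2$ for $t\ge1$.

Both $u$ and $v$ are convex, $C\sqrt N$-Lipschitz and $CNp$-smooth in $\|\cdot\|$. The map $(u,v)\mapsto u+\psi(v-u)$ is convex and nondecreasing in each argument, with a Lipschitz gradient. So $f$ is convex and $CNp$-smooth.

Let $X^\star$ have rows $s_1,\dots,s_N$, followed by zero rows. Then $f(X^\star)=-h/2$, while $f\ge u\ge-h/2$ everywhere. Thus $X^\star$ is a minimizer. Its sign norm is $1$. By the standard bound for random sign matrices, its spectral norm is at most $C$ with probability at least $7/8$.

*One step reveals one row.* Call $X$ *$k$-generic* if $|\langle s_j,X_j\rangle|\le\tau|X_j|$ for all $k\le j\le N$. For such $j$, the projection of $X_j$ onto $D_j$ equals its projection onto $\tau\mathbb B$. So at a $k$-generic point, $v$ and $\nabla v$ are determined by $s_1,\dots,s_{k-1}$. There are two cases.

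- *Case $v(X)\ge10$.* Since $-\langle s_i,X_i\rangle\le\tau+r(X)$ and $N\ge4$, we have $u\le3+v/2\le v-1$. Hence $f=v-1/2$ and $\nabla f=\nabla v$.
- *Case $v(X)<10$.* For $j\ge k$ we have $|X_j|\le13/\sqrt N$, so $|\langle s_j,X_j\rangle|\le\Delta/4$. Each entry of index $j>k$ in the definition of $u$ is then at least $h$ below entry $k$, and can be deleted.

In both cases, the answer is given by a formula that involves only $s_1,\dots,s_k$. At an $N$-generic point we also have $f\ge1/2$. This is clear in the first case. In the second, $u\ge1-N\Delta-\Delta/4-h\ge1/2$.

*Conclusion.* Consider the run in which step $k$ is answered by these formulas. Treat the output as a query in step $N$. In this run, the queries of step $k$ are independent of $s_k,\dots,s_N$. By Hoeffding's inequality, they are all $k$-generic, for every $k$, except with probability
$$2N^2B\exp(-n\tau^2/2)\le1/8 .$$
The last bound uses $K\le cn/\log(dB)$. Outside this exceptional event, the run coincides with the true run, and $f(\hat X)-f^\star\ge1/2$.

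Averaging gives a fixed instance with $\|X^\star\|\le C$ on which this happens with probability at least $3/4$. Rescaling the argument and the values to smoothness $L$ and radius $R$ proves the theorem. ∎

**Proof of Corollary 4.3.** The lower bound follows from Theorem 4.2, since $\log B$ is polylogarithmic in $d$.

Both norms are within polynomial factors of the Euclidean norm. So Theorem 4.1 applies with $M\le d^{O(a)}$, and gives the bounds involving $\sqrt d$ and $d^{1/2+\gamma}$.

For the other bound, start at $X_0=0$. Let $\bar g_k$ be the average of a batch of gradients at $X_k$, and let $Z_k$ minimize $\langle\bar g_k,Z\rangle$ over $\|Z\|\le R$. Set $X_{k+1}=(1-\beta)X_k+\beta Z_k$. As in Kovalev (2025), smoothness and star-convexity give
$$f(X_{k+1})-f^\star\le(1-\beta)(f(X_k)-f^\star)+2\beta R\,\|\bar g_k-\nabla f(X_k)\|_*+2L\beta^2R^2 .$$
Take $\beta=c\varepsilon/(LR^2)$ and a batch of size $d^{O(a)}$. Since $f(0)-f^\star\le LR^2/2$, the expected error is at most $\varepsilon/3$ after $\tilde O(LR^2/\varepsilon)$ steps. Markov's inequality finishes the proof. ∎
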